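\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TR}{\operatorname{TR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Sharp typicality in homogeneous random matrix product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Typicality explains how a single pure state can behave like a statistical ensemble, and matrix product states are a natural place to test it on states that can be prepared. We consider translation invariant matrix product states of rank $\chi$ generated by one Haar random unitary, with fixed local dimension $D\ge2$, on a ring whose length $N$ is at least a constant times $\log\chi$. Garnerone, de Oliveira and Zanardi showed that observables on a fixed number of sites concentrate when $\chi\gg N^2$. We prove that the largest variance of the expectation value of a norm-one observable on $L$ consecutive sites is of order $\min(1,L/\chi^2)$ for every $L\le N$, and we give a corresponding exponential tail bound. Local observables therefore concentrate as soon as $\chi\to\infty$, and arbitrary global observables do so exactly when $\chi\gg\sqrt N$. We also prove that the state of the block is at mean trace distance $O(\sqrt{D^L}/\chi)$ from the completely mixed state. This locates the largest block that looks completely mixed at $L=2\log_D\chi+O(1)$.
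\end{abstract}

\maketitle

\section{Introduction}

One pure state of a large quantum system can reproduce the predictions of an ensemble. For Haar distributed states this is a theorem \cite{GLTZ,PSW}, and it has two forms. The expectation value of any given observable hardly fluctuates from state to state. Moreover, the whole reduced state of a subsystem is close to its average if the environment has much larger dimension than the subsystem. Since Haar states are exponentially hard to prepare, one would like to know how much of this survives for states with few parameters.

Garnerone, de Oliveira and Zanardi \cite{GOZ} posed this question for Matrix Product States (MPS) of rank $\chi$ on $N$ sites of dimension $D$, with the same random tensor at every site. For the expectation value $f$ of a product observable on a fixed number $L$ of sites they obtained
\begin{equation}
\Pr[|f-\bar f|\ge\epsilon]\le c_1\exp(-c_2\epsilon^2\chi/N^2),\label{old}
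\end{equation}
with $c_2$ exponentially small in $L$. Their simulations suggested that $\chi\propto N$ might suffice. The ensemble was studied further in \cite{GOHZ}. Collins, Gonz\'alez-Guill\'en and P\'erez-Garc\'ia \cite{CGP} showed, for random boundary conditions and $\chi\ge N^5$, that a block has purity $D^{-L}+O(\chi^{-1/5})$. Gonz\'alez-Guill\'en, Junge and Nechita \cite{GJN} proved that the transfer operator is gapped when $D\ge169$, and deduced a maximum entropy principle for the infinite chain. Lancien and P\'erez-Garc\'ia \cite{LP} obtained a gap for Gaussian tensors and large $D$. When the tensors at different sites are independent the averages factorize, and Haferkamp, Bertoni, Roth and Eisert \cite{HBRE} found a correction of order $\chi^{-2}$ to the purity. That computation is not available when one tensor is repeated.

In the present work we determine the order of the fluctuations in the ensemble of \cite{GOZ}, for every fixed $D\ge2$ and all $N\ge C_0\log\chi$, where $C_0$ depends only on $D$. This includes every polynomial scaling of $\chi$ with large $N$. Theorem 1 replaces the exponent in (\ref{old}) by $\min(\epsilon^2\chi^2/L,\chi)$, for arbitrary observables on a block of any length $L\le N$. Theorem 2 shows that the resulting variance bound is optimal for all $L$ once $\chi$ is large. Theorem 3 shows that the state of a block obeys, up to a constant, the bound of Popescu, Short and Winter \cite{PSW} for an environment of dimension $\chi^2$. Scattered sets of sites are covered at the price of logarithmic factors.

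Two ideas are borrowed from other settings. Gu\c{t}\u{a} and Kiukas \cite{GK} showed that the Fisher information in the output of a quantum Markov chain grows linearly with its length, and we need a version of this with the correct dependence on $\chi$. The polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}, extended to the unitary group in \cite{MdS,CGV}, controls random matrix averages through their rational dependence on the dimension. We apply it recursively, to carry estimates from ranks of size $\mathrm{polylog}\,\chi$ up to rank $\chi$.

\section{Homogeneous random matrix product states}

Fix $D\ge2$. The letters $c,C$ denote positive constants that depend only on $D$ and may change from line to line. Our upper bounds are trivial for bounded $\chi\ge2$, so in the proofs $\chi$ is large. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_{2\to2}$ for the norm of a map on matrices induced by $\|\cdot\|_2$, and $\tr=\chi^{-1}\Tr$ on $\chi\times\chi$ matrices. Ensemble averages are denoted by $\E$ or by a bar.

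Let $V=\sum_{i=1}^D|i\rangle\otimes A^i$ consist of the first $\chi$ columns of a Haar unitary of size $D\chi$. It is an isometry from an ancilla $\mathbb C^\chi$ into $\mathbb C^D\otimes\mathbb C^\chi$. The random MPS on a ring is
\[
|\psi\rangle=\sum_{i_1,\dots,i_N}\Tr[A^{i_N}\cdots A^{i_1}]\,|i_1\cdots i_N\rangle ,
\]
which is nonzero almost surely. Its \emph{normalized} reduced state on a set $S$ of sites is called $\rho_S$, or $\rho_L$ if $S$ is a block of $L$ consecutive sites.

The transfer operator is the channel $\Phi(X)=\sum_iA^iXA^{i\dagger}$, with adjoint $\Phi^*(X)=V^\dagger(\I\otimes X)V$. The Ces\`aro limit $\Lambda$ of $\Phi^n(\I)/\chi$ is a fixed state of $\Phi$. Sequential generation of $L$ sites \cite{Schon} is described by the isometry $V^{(L)}=\sum|i_1\cdots i_L\rangle\otimes A^{i_L}\cdots A^{i_1}$. Tracing out the ancilla, we define
\[
\omega_L=\Tr_{\rm anc}V^{(L)}\Lambda V^{(L)\dagger},\qquad
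\omega_{L,n}=\chi^{-1}\Tr_{\rm anc}V^{(L)}\Phi^n(\I)V^{(L)\dagger}.
\]
Thus $\omega_L$ is the state of a block of the infinite chain \cite{FNW}, and $\omega_{L,n}$ is an approximation to it which is polynomial in the $A^i$ and $A^{i\dagger}$. Their marginals are written $\omega_S$ and $\omega_{S,n}$.

Let $d(V,V')$ be the least length, in the norm $\|\cdot\|_2$, of a path of isometries from $V$ to $V'$. In particular $\|V-V'\|_2\le d(V,V')$. The following properties of the transfer operator are proved in Appendix B.

\medskip\noindent\textbf{Proposition.} \emph{There are $r>0$ and $0<\theta<1$, depending only on $D$, and for large $\chi$ open sets $\G\subset\G^+$ of isometries, such that $\Pr[V\notin\G]\le Ce^{-c\chi}$ and $\G^+$ contains all points within distance $r$ of a point of $\G$. For $V,V'\in\G^+$ and all $n\ge0$,}
\begin{gather}
c\,\I\le\chi\Lambda\le C\,\I,\label{flat}\\
\|\Phi^n-\Phi^\infty\|_{2\to2}\le C\theta^n,\label{gap}\\
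\|R_n(V)\|_\infty\le C\theta^n,\qquad\|R_n(V')-R_n(V)\|_2\le C\theta^n\|V'-V\|_2,\label{rem}
\end{gather}
\emph{where $\Phi^\infty(X)=\Lambda\Tr X$ and $R_n=\chi\Lambda-\Phi^n(\I)$.}
\medskip

On $\G^+$ we can now compare the ring with the infinite chain. Let $\TR$ be the trace of a map $\Xi$ on $\chi\times\chi$ matrices. Then
\begin{equation}
|\TR\Xi|\le\chi^2\|\Xi\|_{2\to2},\qquad\TR[\Phi^\infty\Xi]=\Tr\Xi(\Lambda).\label{TR}
\end{equation}
For $O$ acting on a block, set $\Phi_O(X)=\Tr_{\rm sites}[(O\otimes\I)V^{(L)}XV^{(L)\dagger}]$, so that $\langle\psi|O|\psi\rangle=\TR[\Phi^{N-L}\Phi_O]$. Since $\|\Phi_O(X)\|_1\le\|O\|_\infty\|X\|_1$, we have $\|\Phi_O\|_{2\to2}\le\sqrt\chi\|O\|_\infty$. Replacing $\Phi^{N-L}$ by $\Phi^\infty$ and normalizing gives
\begin{equation}
\|\rho_L-\omega_L\|_1\le C\chi^3\theta^{N-L}.\label{ring}
\end{equation}
Expanding the ancilla factor in matrix units, we also obtain from (\ref{gap}), for any auxiliary system,
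\begin{equation}
\|[\mathrm{id}\otimes(\Phi^n-\Phi^\infty)](X)\|_1\le C\chi^3\theta^n\|X\|_1.\label{cb}
\end{equation}

This lets us compress a scattered set $S$. Put $\ell=\lceil8\log\chi/\log(1/\theta)\rceil$, and suppose that $|S|\le\chi^2$ and $N>\ell|S|$. Then $S$ misses $\ell$ consecutive sites, and we cut the ring there using (\ref{ring}). In $\omega_S$, a gap of $g$ sites between successive elements of $S$ acts on the ancilla as $\Phi^g$. Let $S'$ be obtained by shortening to $\ell$ every gap longer than $\ell$. It fits in a block of $(\ell+1)|S|$ sites, and (\ref{cb}), used once for each gap, gives on $\G^+$
\begin{equation}
\|\rho_S-\omega_{S'}\|_1\le C|S|\chi^3\theta^\ell\le\chi^{-2}.\label{compress}
\end{equation}

\section{Typicality of observables}

A function $g$ on the unitary group $U(n)$ that is $1$-Lipschitz for $\|\cdot\|_2$ satisfies $\Pr[|g-\bar g|\ge s]\le2e^{-(n-2)s^2/24}$ (\cite{Meckes}, Theorem 5.17). The distance from $V$ to a set $\mathcal A$ of isometries is a $(\pi/2)$-Lipschitz function of the underlying unitary. Hence
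\begin{equation}
\Pr[\mathcal A]\ge\tfrac12\quad\Longrightarrow\quad\Pr[d(V,\mathcal A)\ge s]\le Ce^{-c\chi s^2}.\label{conc}
\end{equation}
As in \cite{GOZ}, we combine concentration with a bound on the differential of the state. The gain comes from making the contributions of different sites orthogonal, and from the factor $1/\chi$ in (\ref{flat}).

Let $V\in\G^+$, and let $\dot V$ be a tangent vector. By (\ref{gap}) the eigenvalue $1$ of $\Phi$ is simple, so $\Lambda$ is smooth near $V$. We have $V^\dagger\dot V=iK$ with $K$ Hermitian and $\|K\|_2\le\|\dot V\|_2$. Define
\[
\alpha=\Tr\Lambda K,\qquad H=\sum_{n\ge0}(\Phi^n-\Phi^\infty)^*(K).
\]
Then $H$ is Hermitian and $H-\Phi^*(H)=K-\alpha\I$. By (\ref{flat}) and (\ref{gap}), $\|H\|_2+\sqrt\chi|\alpha|\le C\|\dot V\|_2$. The gauge transformation $V\mapsto e^{-is\alpha}(\I\otimes e^{isH})Ve^{-isH}$ changes neither $\omega_L$ nor $|\psi\rangle\langle\psi|$. Their derivatives are therefore unchanged if $\dot V$ is replaced by
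\[
\dot V+i(\I\otimes H)V-iVH-i\alpha V .
\]
This vector has norm at most $C\|\dot V\|_2$ and is annihilated by $V^\dagger$. At the cost of a constant factor we may thus assume that $V^\dagger\dot V=0$.

The matrix $\Psi=V^{(L)}\Lambda^{1/2}$, viewed as a unit vector, purifies $\omega_L$. Its derivative is $\dot\Psi=\sum_{k=0}^L\Psi_k$, where $\Psi_0$ contains the derivative of $\Lambda^{1/2}$ and $\Psi_k$ has $\dot V$ at site $k$. These terms are orthogonal. Indeed, in $\Psi_j^\dagger\Psi_k$ with $j<k$ the isometries of the sites after $k$ cancel and leave $V^\dagger\dot V=0$. For $k\ge1$, stationarity and (\ref{flat}) give
\[
\|\Psi_k\|_2^2=\Tr\dot V\Lambda\dot V^\dagger\le C\|\dot V\|_2^2/\chi .
\]
By (\ref{rem}) with $n=0$ we have $\|\dot\Lambda\|_2\le C\|\dot V\|_2/\chi$. Differentiating the square root in an eigenbasis of $\Lambda$, we find $\|\Psi_0\|_2^2\le\frac14\|\Lambda^{-1}\|_\infty\|\dot\Lambda\|_2^2\le C\|\dot V\|_2^2/\chi$. Consequently, for every Hermitian $O$ on the block,
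\begin{equation}
|\Tr O\dot\omega_L|\le2\|O\Psi\|_2\|\dot\Psi\|_2\le C\sqrt{L/\chi}\;\|\dot V\|_2\,(\Tr O^2\omega_L)^{1/2}.\label{fisher}
\end{equation}

For the whole ring write $\dot\psi=\sum_{k=1}^N\psi_k$ in the same way. The overlap $\langle\psi_j|\psi_k\rangle$ is the trace $\TR$ of a cyclic product of $N$ maps. All of them equal $\Phi$ except at the sites $j$ and $k$. If $j\ne k$, the exceptional maps are $X\mapsto\sum_i\dot A^iXA^{i\dagger}$ and $X\mapsto\sum_iA^iX\dot A^{i\dagger}$. They have norm at most $\sqrt D\|\dot V\|_2$, and their outputs are traceless. If $j=k$ there is the single map $X\mapsto\sum_i\dot A^iX\dot A^{i\dagger}$, of norm at most $\sqrt D\|\dot V\|_2^2$.

In both cases some run of $\Phi$'s has length at least $N/2-1$, and we replace it by $\Phi^\infty$. All powers of $\Phi$ have norm at most $C$, by (\ref{flat}) and (\ref{gap}), so the error is at most $C\chi^2\theta^{N/2}\|\dot V\|_2^2$. By (\ref{TR}), what remains is $\delta_{jk}\Tr\dot V\Lambda\dot V^\dagger$. Therefore
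\[
\|\dot\psi\|^2\le C\big(N/\chi+N^2\chi^2\theta^{N/2}\big)\|\dot V\|_2^2,\qquad\big|\|\psi\|^2-1\big|\le C\chi^2\theta^N .
\]
From now on let $N\ge C_0\log\chi$ with $C_0$ large. Then the normalized state of the ring moves at speed at most $C\sqrt{N/\chi}\|\dot V\|_2$ in trace norm, and so do its marginals. We use this for $L>N/2$, and (\ref{ring}) with (\ref{fisher}) for $L\le N/2$. If $V\in\G$ and $d(V,V')\le r$, a shortest path from $V$ to $V'$ stays in $\G^+$. Hence, for all $L\le N$,
\begin{equation}
\|\rho_L(V)-\rho_L(V')\|_1\le C\sqrt{L/\chi}\;d(V,V')+2\chi^{-2}.\label{lip}
\end{equation}
The same bound holds for $\omega_L$.

A Lipschitz bound on a set of large measure is enough for concentration, as in \cite{ASW}. Let $f=F(\rho_L)$, where the real function $F$ is $1$-Lipschitz in trace norm, and let $f_0$ be a median of $f$. Apply (\ref{conc}) to the sets $\{f\le f_0\}$ and $\{f\ge f_0\}$. With (\ref{lip}) this gives, for $s\le r$,
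\[
\Pr\big[|f-f_0|>C\sqrt{L/\chi}\,s+2\chi^{-2}\big]\le Ce^{-c\chi s^2}+Ce^{-c\chi}.
\]
The case $s>r$ follows from the case $s=r$. Since $|f-f_0|\le2$, integration yields $\E(f-f_0)^2\le CL/\chi^2$, and so $|\bar f-f_0|\le C\sqrt L/\chi$. If $\epsilon$ exceeds a large multiple of $\sqrt L/\chi$, we take $s=c\epsilon\sqrt{\chi/L}$. For smaller $\epsilon$ the tail bound below is trivial. We have proved the main result.

\medskip\noindent\textbf{Theorem 1.} \emph{For every $D\ge2$ there are $c,C,C_0>0$ with the following property. Let $N\ge C_0\log\chi$ and $1\le L\le N$. Let $f=\Tr O\rho_L$, where $O$ is Hermitian, does not depend on $V$, and has $\|O\|_\infty\le1$. Then for all $\epsilon>0$}
\begin{equation}
\Pr[|f-\bar f|\ge\epsilon]\le Ce^{-c\epsilon^2\chi^2/L}+Ce^{-c\chi},\qquad\Var f\le\frac{CL}{\chi^2}.\label{main}
\end{equation}
\emph{The same bounds hold for $f=F(\rho_L)$, and for $f=F(\omega_L)$ with any $L\ge1$, whenever $F$ is $1$-Lipschitz in trace norm.}
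\medskip

For an arbitrary set $S$ of sites, (\ref{main}) holds with $|S|\log\chi$ in place of $L$. This is trivial if $|S|>\chi^2$, follows from the case of the whole ring if $N\le\ell|S|$, and follows from (\ref{compress}) otherwise.

Some lower bound on $N$ is needed: for $N=1$ the normalized state is uniform on the sphere of $\mathbb C^D$, whatever $\chi$ is. A condition of the same kind is implicit in the derivation of (\ref{old}), which discards terms $\chi^2\epsilon_2^{\lfloor(N-L)/2\rfloor}$, with $\epsilon_2$ the second eigenvalue of the transfer operator.

\section{Variance and trace distance}

Two quantities were simulated in \cite{GOZ}: the variance of an expectation value, and the trace distance of a reduced state from its average. We treat the variance first, and then show that small subsystems are close to the completely mixed state, and hence to their average.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $\chi$ exceed a constant depending on $D$, and let $N\ge C_0\log\chi$. For every $1\le L\le N$ there is a Hermitian $O$ on a block of $L$ sites, with $\|O\|_\infty\le1$, such that}
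\[
\Var(\Tr O\rho_L)\ge c\min(1,L/\chi^2).
\]

\noindent\emph{Proof.} By passing to a sub-block we may assume that $L\le\min(N/2,\chi^2)$. Let $Z=\mathrm{diag}(1,-1,0,\dots,0)$ act on one site, and let $\Sigma=\sum_{x=1}^LZ_x$. We take
\[
O=\sin(t\Sigma/\sqrt L),\qquad f=\Tr O\rho_L,
\]
with a small constant $t>0$. Following the argument of Chapman and Robbins \cite{CR}, we show that a mild tilt of the measure moves the mean of $f$. Writing $Z$ also for $Z\otimes\I$, set
\[
V_s=e^{sZ}V(V^\dagger e^{2sZ}V)^{-1/2},\qquad0\le s\le1/\chi .
\]

\emph{The tilt is mild.} Realize $V$ as the isometric polar factor of a $D\chi\times\chi$ matrix $G$ with i.i.d.\ centered complex Gaussian entries. Then $V_s$ has the law of the polar factor of $e^{sZ}G$, because the two have the same range and both laws are invariant under right multiplication by unitaries. At $s=1/\chi$, the density $h$ of $e^{sZ}G$ relative to $G$ satisfies $\E h^2=\prod_\pm[1-(e^{\pm2s}-1)^2]^{-\chi^2}\le C$. By the Cauchy--Schwarz inequality,
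\begin{equation}
\E[f(V_{1/\chi})-f(V)]=\E[h\,(f-\bar f)]\le C\sqrt{\Var f}.\label{CR}
\end{equation}

\emph{The tilt moves the magnetization.} The first two derivatives of $V_s$ are bounded by $C$ in operator norm, and at $s=0$
\begin{equation}
\dot V=(\I-VV^\dagger)ZV.\label{field}
\end{equation}
The path has length at most $C/\sqrt\chi$, so it stays in $\G^+$ if $V\in\G$. Let $z=\Tr Z\omega_1$ and $z_n=\Tr Z\omega_{1,n}$, so that $z-z_n=\tr[V^\dagger ZVR_n]$. Taylor's formula for $z_n$ and (\ref{rem}) give, on $\G$,
\[
\big|\chi[z(V_{1/\chi})-z(V)]-\dot z_n\big|\le C\theta^n+C_n/\chi,
\]
where $C_n$ may depend on $n$, and $|\dot z_n|\le C_n$ everywhere. By Lemma 1(c) of Appendix A, $\E\dot z_n\to\kappa=4(D-1)/D^2$ for every fixed $n$. Choosing first $n$ and then $\chi$ large, we obtain
\begin{equation}
\E\big[\mathbf 1_\G\,(z(V_{1/\chi})-z(V))\big]\ge\kappa/(2\chi).\label{shift}
\end{equation}

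\emph{The nonlinear part of $O$ contributes little.} Let Hermitian operators $O_1,O_2$ act on blocks of the infinite chain separated by $g$ sites. Their covariance is $\Tr[X(\Phi^g-\Phi^\infty)(Y)]$, where $X=\Phi_{O_2}^*(\I)$ and $Y=\Phi_{O_1}(\Lambda)$. Here $\|X\|_\infty\le\|O_2\|_\infty$ and $\pm Y\le\|O_1\|_\infty\Lambda$. On $\G^+$ the covariance is thus at most $C\theta^g\|O_1\|_\infty\|O_2\|_\infty$ in modulus. For $x_1\le\dots\le x_4$ it follows that
\[
\Big|\Tr\omega_L\prod_{j=1}^4(Z_{x_j}-z)\Big|\le C\theta^{\max(x_2-x_1,\,x_4-x_3)}.
\]
Summing gives $\Tr\Sigma^4\omega_L\le C(L^2+L^4z^4)$. Since $|\sin x-x|\le x^2$, the operator $O'=O-t\Sigma/\sqrt L$ obeys
\[
(\Tr O'^2\omega_L)^{1/2}\le Ct^2(1+Lz^2).
\]
By (\ref{fisher}), $z$ changes by at most $C/\chi$ along the path. Also $\bar z=0$ by symmetry, so $\E z^2\le C/\chi^2$ by Theorem 1. Integrating (\ref{fisher}) for $O'$ and using $L\le\chi^2$, we see that $\mathbf 1_\G$ times the change of $\Tr O'\omega_L$ has mean modulus at most $Ct^2\sqrt L/\chi$.

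Finally, $\Tr O\omega_L=t\sqrt L\,z+\Tr O'\omega_L$. With (\ref{ring}), (\ref{shift}) and the bound on $\Pr[V\notin\G]$, this gives
\[
\E[f(V_{1/\chi})-f(V)]\ge(\kappa t/2-Ct^2)\sqrt L/\chi-C\chi^{-2}.
\]
Fix $t$ small and compare with (\ref{CR}). $\square$
\medskip

Theorems 1 and 2 together say that the largest variance is of order $\min(1,L/\chi^2)$. For $L=1$ and fixed large $\chi$ it stays of order $\chi^{-2}$ as $N\to\infty$, in agreement with the saturation seen in the simulations of \cite{GOZ}.

Closeness of the state itself to $\I/D^L$ requires much shorter blocks. For every MPS on a ring, $\rho_L$ has rank at most $\chi^2$, so
\begin{equation}
\|\rho_L-\I/D^L\|_1\ge2(1-\chi^2/D^L).\label{rank}
\end{equation}
The next theorem, proved in Appendix C, shows that for a random MPS this is the only obstruction.

\medskip\noindent\textbf{Theorem 3.} \emph{For every $D\ge2$ there are $c,C,C_0>0$ such that the following hold.}

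\emph{(a) If $N\ge C_0\log\chi$, then for every $L\le N$}
\[
\E\|\rho_L-\I/D^L\|_1\le C\sqrt{D^L/\chi^2}.
\]

\emph{(b) If $N\ge C_0\log^2\chi$, then with probability at least $1-Ce^{-c\log^4\chi}$ all sets $S$ of sites simultaneously satisfy}
\[
\|\rho_S-\I/D^{|S|}\|_1\le C(\log\chi)^{24}\sqrt{D^{|S|}/\chi^2}.
\]

\emph{(c) If $N\ge C_0\log\chi$ and $L\le\min(N/2,\chi^{1/25})$, then $\|\overline{\rho_L}-\I/D^L\|_1\le C/\chi$. In this range, for $f=\Tr O\rho_L$, one may therefore replace $\bar f$ by $D^{-L}\Tr O$ in (\ref{main}).}
\medskip

The trace distance in (a) is itself $1$-Lipschitz, so Theorem 1 bounds its fluctuations.

\section{Conclusions}

For homogeneous random MPS with fixed $D\ge2$ and $N\ge C_0\log\chi$, typicality is governed by the size of the observed region and by the rank. The length of the chain plays no further role. The worst-case variance on a block tends to zero exactly when $L/\chi^2\to0$, and the block looks completely mixed up to $L=2\log_D\chi+O(1)$. In particular the linear scaling $\chi\propto N$ suggested in \cite{GOZ} suffices, even for global observables.

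We have not tracked the dependence of the constants on $D$. We do not claim that the term $e^{-c\chi}$ in (\ref{main}), the logarithms for scattered sets, or the exponent $1/25$ are optimal. It would be interesting to find the largest block on which the average state remains close to completely mixed.

\appendix
\bigskip

\noindent\textbf{APPENDIX A.} Here we collect two tools, one for the limit $\chi\to\infty$ and one for comparing different values of $\chi$.

A tuple of random matrices \emph{converges strongly} if, almost surely, the normalized trace and the operator norm of every polynomial in the matrices and their adjoints converge to those of a fixed tuple in a $C^*$-algebra with a faithful trace. By faithfulness, the limiting norms are determined by the limiting traces. Independent square matrices with i.i.d.\ centered complex Gaussian entries of variance $1/\chi$ converge strongly to free circular elements \cite{HT}. A strongly convergent tuple remains so when an independent Haar unitary is adjoined, and the limit of the latter is a free Haar unitary (\cite{CM}, Theorem 1.4).

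Put $w_\pm=(1\pm D^{-1/2})^2$ and $a=w_-/(2w_+)$.

\medskip\noindent\textbf{Lemma 1.} \emph{Fix $n$ and $L$, and let $\chi\to\infty$. Then (a) $a\I\le\Phi^n(\I)\le a^{-1}\I$ with probability tending to one; (b) $\omega_{L,n}\to\I/D^L$ in probability; (c) the derivative of $z_n=\Tr Z\omega_{1,n}$ along (\ref{field}) satisfies $\E\dot z_n\to4(D-1)/D^2$.}

\smallskip\noindent\emph{Proof.} Let $G=\sum_i|i\rangle\otimes G^i$ be Gaussian as above, with entries of variance $1/(D\chi)$. Write $G=VW^{1/2}$. The Wishart matrix $W=G^\dagger G$ is independent of the Haar isometry $V$, and its extreme eigenvalues tend to $w_\pm>0$. Approximating $W^{-1/2}$ by polynomials, we see that $(A^i)_i$ converges strongly, and that independent copies of it converge jointly to free copies.

Let $\Omega$ be an independent Haar unitary on the ancilla. The tuple $(\Omega A^i)_i$ has the law of $(A^i)_i$, and
\[
(\Omega A^{i_1})\cdots(\Omega A^{i_k})=B_1^{i_1}\cdots B_k^{i_k}\,\Omega^k,\qquad B^i_j=\Omega^jA^i\Omega^{-j}.
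\]
Conjugates of an algebra by distinct powers of a free Haar unitary are free. The tuples $(B^i_j)_i$, $j=1,\dots,k$, therefore have the same joint strong limit as independent copies of $(A^i)_i$. In $\Phi^n(\I)$ and in the entries of $\omega_{L,n}$, the last factor $\Omega^k$ cancels against its adjoint. It also cancels in $\dot z_n$, because $\dot A^i$ is a polynomial in the $A^j,A^{j\dagger}$ which becomes $\Omega\dot A^i$ under the substitution. So the quantities in the lemma, which are bounded uniformly in $\chi$, have deterministic limits, and these may be computed with an independent isometry at each site.

(a) The matrix $\Phi(W)=\sum_iG^iG^{i\dagger}$ has the law of $W$. Hence $n$ independent channels map an independent copy $W_0$ of $W$ to a matrix $W_n$ with the same law. By positivity, the image of $\I$ lies between $W_n/\|W_0\|_\infty$ and $\|W_0^{-1}\|_\infty W_n$. Its extreme eigenvalues thus have limits in $[w_-/w_+,w_+/w_-]$.

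(b) For fixed $X$ we have $\E\,VXV^\dagger=(\Tr X)\I/(D\chi)$. With independent isometries the mean of $\omega_{L,n}$ is therefore $\I/D^L$, and so is its limit.

(c) With independent isometries, $z_n=\Tr[V^\dagger ZV\sigma]$, where the state $\sigma$ and its derivative are independent of $V$, and $\E\sigma=\I/\chi$. The term containing $\dot\sigma$ has mean zero because $\E\,V^\dagger ZV=0$. The other term has mean $2\E\tr[V^\dagger Z^2V-(V^\dagger ZV)^2]$, which tends to $2(2/D-2/D^2)$. $\square$
\medskip

A \emph{trace polynomial of degree at most $m$} is a linear combination, with coefficients independent of $\chi$, of products of normalized traces of words in the $A^i$ and $A^{i\dagger}$, where each product contains at most $m$ letters $A$ and at most $m$ letters $A^\dagger$. The next lemma is an elementary instance of the method of \cite{CGTV,MdS,CGV}.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $q(\chi)$ be the mean of a real trace polynomial of degree at most $m$, where $m\ge100$. For $\chi\ge m^6$,}
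\[
|q(\chi)|\le(1+1/m)\max_{m^6\le\chi'\le m^{12}}|q(\chi')|,
\]
\emph{the maximum being over integers. If $q(\chi)\to0$ as $\chi\to\infty$, the same inequality holds for the function $\chi^2q(\chi)$.}

\smallskip\noindent\emph{Proof.} Consider a product of $k$ traces of nonempty words. Its mean vanishes unless it has the same number $j\le m$ of letters of each type. The Weingarten formula \cite{CS} expresses the mean as a sum over pairs $\sigma,\tau$ of bijections from the letters $A$ to the letters $A^\dagger$, with $\sigma$ preserving the physical index. The summand is $\chi^{\#(\gamma\pi)-k}\,\mathrm{Wg}(\tau^{-1}\sigma,D\chi)$. Here $\#$ counts cycles, $\gamma$ sends each of the $2j$ letters to the next one in its trace, and $\pi$ acts as $\sigma$ on the letters $A$ and as $\tau^{-1}$ on the others. In terms of the irreducible characters $\xi_\nu$ of the symmetric group,
\[
\mathrm{Wg}(\beta,y)=\frac1{j!}\sum_{\nu\vdash j}\frac{\xi_\nu(1)\,\xi_\nu(\beta)}{\prod_{(u,v)\in\nu}(y+v-u)} .
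\]
Transposing $\nu$ shows that $\mathrm{Wg}(\beta,-y)=(-1)^{\#\beta}\mathrm{Wg}(\beta,y)$. Comparing signs of permutations shows that $\#(\gamma\pi)-k\equiv\#\pi=\#(\tau^{-1}\sigma)$ modulo $2$. Every summand is therefore even in $\chi$.

Put $x=1/\chi$ and $Q(x)=\prod_{u=1}^m(1-u^2x^2/D^2)^m$. By the formula above, $P=Qq$ is an even Laurent polynomial in $x$ of degree at most $2m^2+3m\le3m^2$. It has no negative powers, since $\|A^i\|_\infty\le1$ makes $q$ bounded as $\chi\to\infty$.

On $J=[0,m^{-6}]$, the Markov brothers' inequality gives $\max_J|P'|\le2(3m^2)^2m^6\max_J|P|$. Every point of $J$ is within $m^{-12}$ of some $1/\chi'$ with $m^6\le\chi'\le m^{12}$. Thus
\[
(1-18m^{-2})\max_J|P|\le\max_{\chi'}|P(1/\chi')|.
\]
Since $1-m^{-8}\le Q\le1$ on $J$, the first claim follows. If $q\to0$, then $P/x^2$ is a polynomial and the same argument applies to it. $\square$
\medskip

We shall use Lemma 2 recursively. For a finite positive function $u$ on the integers $\chi\ge\chi_0$, write $u^*(\chi)=\max_{\chi_0\le\chi'\le\sqrt\chi}u(\chi')$. Then
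\begin{equation}
u(\chi)\le e^{C/\log\chi}u^*(\chi)\ \text{ for all large }\chi\quad\Longrightarrow\quad\sup_\chi u(\chi)<\infty.\label{rec}
\end{equation}
Indeed, $\log\chi$ is at least halved at each iteration, so the exponents sum to a bounded quantity. Below we write $n_*=\lceil\log^2\chi\rceil$.

\bigskip
\noindent\textbf{APPENDIX B.} Here we prove the Proposition. The bulk of the spectrum of the fixed state of a random channel was observed to follow a Marchenko--Pastur law in \cite{Sa}, but (\ref{flat}) requires control of every eigenvalue.

\smallskip\emph{Step 1: a commutator inequality.} Let $\Pi=VV^\dagger$ and $B(X)=(\I-\Pi)(\I\otimes X)V$. We claim that there is $\delta>0$, depending only on $D$, such that with probability tending to one
\begin{equation}
\|B(X)\|_2^2\ge\delta\,\|X-(\tr X)\I\|_2^2\quad\text{for all Hermitian }X.\label{comm}
\end{equation}
Since $B(\I)=0$, we may take $X$ traceless. The diagonal blocks of $\Pi$ are $H_i=A^iA^{i\dagger}$, so
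\[
2\|B(X)\|_2^2=\|[\Pi,\I\otimes X]\|_2^2\ge\|[H_1,X]\|_2^2+\|[H_2,X]\|_2^2 .
\]
The empirical spectral law of $H_i$ converges in probability to the law with density $D\sqrt{x(x_+-x)}/(2\pi x(1-x))$ on $[0,x_+]$, where $x_+=4(D-1)/D^2$ \cite{Wachter,Collins}. Its distribution function $\varphi$ is continuous.

We now use a coupling of the kind employed in \cite{CM}. The law of $V$ is invariant under separate left multiplications of the $A^i$ by unitaries. We may therefore write $H_i=U_i\Delta_iU_i^\dagger$ for $i=1,2$, where $\Delta_i$ lists the eigenvalues in increasing order and $U_1,U_2$ are Haar unitaries, independent of each other and of $(\Delta_1,\Delta_2)$. Let $\Theta_1,\Theta_2$ list the eigenvalues of two further independent Haar unitaries, by increasing argument in $[0,2\pi)$. Then $\Omega_i=U_i\Theta_iU_i^\dagger$ are independent Haar unitaries. The empirical distribution functions converge uniformly, so $\|\Omega_i-e^{2\pi\sqrt{-1}\,\varphi(H_i)}\|_\infty\to0$ in probability. Hence there is a fixed Lipschitz function $h$ on $[0,1]$ such that $\|\Omega_i-h(H_i)\|_\infty\le1/10$ with probability tending to one.

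Hastings \cite{Has} proved that the norm of $X\mapsto\frac14\sum_{i=1,2}(\Omega_iX\Omega_i^\dagger+\Omega_i^\dagger X\Omega_i)$ on traceless matrices tends to $\sqrt3/2$ in probability. When this norm is below $0.9$, we have $\sum_i\|[\Omega_i,X]\|_2^2\ge0.4\|X\|_2^2$. So $\|[\Omega_i,X]\|_2\ge\frac25\|X\|_2$ for one value of $i$, and for that value
\[
\tfrac15\|X\|_2\le\|[h(H_i),X]\|_2\le\mathrm{Lip}(h)\,\|[H_i,X]\|_2 .
\]
The last inequality holds entry by entry in an eigenbasis of $H_i$. This proves (\ref{comm}).

\smallskip\emph{Step 2: mixing.} For Hermitian $X$ let $v_k(X)=\min_{y\in\mathbb R}\Tr[\Phi^k(\I)(X-y\I)^2]$. The identity $\Phi^*(X^2)-\Phi^*(X)^2=B(X)^\dagger B(X)$, applied to $X-y\I$, gives
\[
v_{k+1}(X)=v_k(\Phi^*(X))+\Tr[\Phi^k(\I)B(X)^\dagger B(X)].
\]
Suppose that (\ref{comm}) holds, and that the bounds of Lemma 1(a) hold for all $n\le n_0$. For $k<n_0$ the last term is then at least $a\delta\,v_0(X)\ge a^2\delta\,v_{k+1}(X)$. Iterating,
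\[
v_0(\Phi^{*n_0}(X))\le(1-a^2\delta)^{n_0}v_{n_0}(X)\le a^{-1}(1-a^2\delta)^{n_0}\|X\|_2^2 .
\]
Fix $n_0$ so that the last coefficient is at most $1/16$. By duality, and by splitting into Hermitian and anti-Hermitian parts, $\Phi^{n_0}$ then has norm at most $1/4$ on traceless matrices. The set $\mathcal E$ of isometries with this last property thus has probability tending to one.

Let $\mathcal E'$ be the set where that norm is at most $1/2$. The partial trace over $\mathbb C^D$ has $2\to2$ norm $\sqrt D$. So $\|\Phi\|_{2\to2}\le\sqrt D$, and the channels of any two isometries satisfy
\begin{equation}
\|(\Phi'-\Phi)(X)\|_2\le2\sqrt D\,\|V'-V\|_2\|X\|_\infty .\label{pert}
\end{equation}
Hence $\mathcal E'$ contains a neighborhood of $\mathcal E$ of constant radius $r_0$, and (\ref{conc}) gives $\Pr[V\notin\mathcal E']\le Ce^{-c\chi}$. On $\mathcal E'$, with $\lambda=2^{-1/n_0}$,
\begin{equation}
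\|\Phi^n(X)\|_2\le C\lambda^n\|X\|_2\quad\text{whenever }\Tr X=0.\label{mix}
\end{equation}

\smallskip\emph{Step 3: stability of the increments.} Put $\theta=\sqrt\lambda$, $Y_0=\I$, and $Y_n=\Phi^n(\I)-\Phi^{n-1}(\I)$ for $n\ge1$. Define
\[
M(V)=\sup_{n\ge0}\theta^{-n}\|Y_n\|_\infty\ge1 .
\]
We always have $\|Y_n\|_\infty\le\chi$. On $\mathcal E'$, (\ref{mix}) gives $\|Y_n\|_2\le C\sqrt\chi\,\lambda^n$, so that $M\le C\sqrt\chi$ and $\chi\Lambda=\sum_nY_n$.

For two isometries, $Y'_{n+1}-Y_{n+1}=\Phi'(Y_n'-Y_n)+(\Phi'-\Phi)(Y_n)$, and hence
\[
Y_n'-Y_n=\sum_{k<n}\Phi'^{\,n-1-k}(\Phi'-\Phi)(Y_k).
\]
The outputs of $\Phi'-\Phi$ are traceless. If $V'\in\mathcal E'$, then (\ref{pert}) and (\ref{mix}) yield
\begin{equation}
\|Y_n'-Y_n\|_2\le C\theta^nM(V)\|V'-V\|_2,\qquad M(V')\le(1+C\|V'-V\|_2)M(V).\label{stab}
\end{equation}
Let $\mu(\chi)$ be the least number with $\Pr[M\le\mu(\chi)]\ge3/4$. It is finite for all $\chi$ above some $\chi_0$. By (\ref{conc}) and (\ref{stab}), for $0<s\le1$,
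\begin{equation}
\Pr[M>(1+Cs)\mu(\chi)]\le Ce^{-c\chi s^2}.\label{Mtail}
\end{equation}

\smallskip\emph{Step 4: $\mu$ is bounded.} Let $\chi$ be large, and set $p=2n_*$ and $m=pn_*$. Then $\chi_0\le m^6$ and $m^{12}\le\sqrt\chi$. For $n\le n_*$, the quantity $\tr[(\theta^{-n}Y_n)^p]$ is a nonnegative trace polynomial of degree at most $m$. At a rank $\chi'\in[m^6,m^{12}]$, (\ref{Mtail}) with $s=1/m$ bounds its mean by
\[
(1+C/m)^p\mu(\chi')^p+C\theta^{-m}m^{12p}e^{-cm^4}\le C\mu^*(\chi)^p .
\]
By Lemma 2, the same bound holds at rank $\chi$, with $C$ doubled. Since $\|Y_n\|_\infty^p\le\chi\tr Y_n^p$, it follows that
\[
\Pr\big[\theta^{-n}\|Y_n\|_\infty>e^{1/\log\chi}\mu^*(\chi)\big]\le C\chi e^{-p/\log\chi}\le C/\chi .
\]
Take a union bound over $n\le n_*$. For $n>n_*$ we have $\theta^{-n}\|Y_n\|_\infty\le C\sqrt\chi\,\theta^n\le1$ on $\mathcal E'$. Therefore $\mu(\chi)\le e^{1/\log\chi}\mu^*(\chi)$ for large $\chi$, and (\ref{rec}) gives $\mu_0=\sup_{\chi\ge\chi_0}\mu(\chi)<\infty$.

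\smallskip\emph{Step 5: the sets $\G$ and $\G^+$.} Fix $n_1$ with $\mu_0\sum_{n>n_1}\theta^n\le a/2$, and let
\[
\mathcal A=\mathcal E\cap\{M\le\mu_0\}\cap\{\Phi^{n_1}(\I)\ge a\I\}.
\]
For large $\chi$ we have $\Pr[\mathcal A]\ge1/2$, and $\chi\Lambda\ge(a/2)\I$ on $\mathcal A$. Let $\G$ and $\G^+$ be the open neighborhoods of $\mathcal A$ of radii $r$ and $2r\le r_0$. The probability bound follows from (\ref{conc}).

If $r$ is a small enough constant, (\ref{stab}) shows that $M\le2\mu_0$ and $\chi\Lambda\ge(a/4)\I$ on $\G^+$. Since $\|\chi\Lambda\|_\infty\le M/(1-\theta)$, this gives (\ref{flat}). As $R_n=\sum_{k>n}Y_k$, the bound on $M$ and (\ref{stab}) give (\ref{rem}). Finally, $(\Phi^n-\Phi^\infty)(X)=\Phi^n(X-\Lambda\Tr X)$, and $\|\Lambda\|_2|\Tr X|\le C\|X\|_2$ by (\ref{flat}). So (\ref{gap}) follows from (\ref{mix}). $\square$

\bigskip
\noindent\textbf{APPENDIX C.} Here we prove Theorem 3. By (\ref{rem}), on $\G$ and for all $L$,
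\begin{equation}
\|\omega_L-\omega_{L,n}\|_1\le\|R_n\|_1/\chi\le C\theta^n.\label{trunc}
\end{equation}

(a) The idea is that the purity of a block is easy to bound when the block is long compared with $\log\chi$, and that Lemma 2 lets us lower the rank until this is the case. Define
\[
g_L(\chi)=\chi^2\,\E\|\omega_L-\I/D^L\|_2^2=\chi^2\,\E[\Tr\omega_L^2-D^{-L}]\le\chi^2 .
\]

Suppose first that $L\ge n_*$. The purification $\Psi$ shows that $\omega_L$ has the same nonzero spectrum as $(\mathrm{id}\otimes\Phi^L)(|\phi\rangle\langle\phi|)$, where $\phi$ is the canonical purification of $\Lambda$. By (\ref{cb}), on $\G$ this state is within $C\chi^3\theta^L$ of $\Lambda^T\otimes\Lambda$. Thus $\|\omega_L\|_2\le\|\Lambda\|_2^2+C\chi^3\theta^L\le C/\chi$ on $\G$. It follows that $g_L(\chi)\le C_1$ for a constant $C_1\ge1$.

Set $g(\chi)=\max(C_1,\sup_Lg_L(\chi))$, and now let $L<n_*$. Keep $L$ and $n=n_*$ fixed while the rank varies. The quantity $\|\omega_{L,n}-\I/D^L\|_2^2$ is a trace polynomial of degree at most $m=4n_*$, with values in $[0,1]$. By Lemma 1(b), its mean $q$ tends to zero as the rank tends to infinity. For $\chi'=\chi$, and for $m^6\le\chi'\le m^{12}$, the Proposition and (\ref{trunc}) give
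\[
|\chi'^2q(\chi')-g_L(\chi')|\le C\chi'^2(\theta^n+e^{-c\chi'})\le1/\log\chi .
\]
The second part of Lemma 2 then yields
\[
g_L(\chi)\le(1+1/m)\big(g^*(\chi)+1/\log\chi\big)+1/\log\chi .
\]

The two cases together show that $g(\chi)\le e^{C/\log\chi}g^*(\chi)$ for large $\chi$. By (\ref{rec}), $g$ is bounded. The Cauchy--Schwarz inequality now gives $\E\|\omega_L-\I/D^L\|_1\le C\sqrt{D^L}/\chi$ for every $L$. Claim (a) is trivial unless $D^L\le\chi^2$. In that case $L\le3\log\chi\le N/2$, and (\ref{ring}) transfers the bound to $\rho_L$.

\smallskip
(b) Again we may assume that $|S|\le3\log\chi$. For large $C_0$, (\ref{compress}) then holds on $\G$ for all such $S$ at once. The state $\omega_{S'}$ is determined by the list of gaps of $S'$. There are at most $(\ell+2)^{3\log\chi}\le e^{\log^2\chi}$ such lists, and each $S'$ fits in a block of length $C\log^2\chi$.

For a fixed list and $n=n_*$, the quantity $\|\omega_{S',n}-\I/D^{|S|}\|_2^2$ is a trace polynomial of degree at most $m=\lceil C\log^2\chi\rceil$, with values in $[0,1]$. Its mean tends to zero with the rank, by Lemma 1(b). By Lemma 2 its mean at rank $\chi$ is at most $2m^{24}/\chi^2$. With (\ref{trunc}) this gives
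\[
\E\|\omega_{S'}-\I/D^{|S|}\|_1\le C(\log\chi)^{24}\sqrt{D^{|S|}}/\chi .
\]
By Theorem 1 for the infinite chain, this trace distance exceeds its mean by more than $(\log\chi)^3/\chi$ with probability at most $Ce^{-c\log^4\chi}$. A union bound over the lists proves (b).

\smallskip
(c) Fix a Hermitian $O$ on the block with $\|O\|_\infty\le1$, and let $n=n_*$. The trace polynomial $\Tr[O(\omega_{L,n}-\I/D^L)]$ has degree at most $m=L+n\le2\chi^{1/25}$ and modulus at most $2$, and its mean tends to zero with the rank. By Lemma 2 its mean at rank $\chi$ has modulus at most $4m^{24}/\chi^2\le C/\chi$. Apply (\ref{trunc}) and (\ref{ring}), and take the supremum over $O$. Moving the center in (\ref{main}) by at most $C/\chi$ only changes the constants. $\square$

\begin{thebibliography}{99}
\bibitem{GLTZ} S. Goldstein, J. L. Lebowitz, R. Tumulka and N. Zangh\`i, Phys. Rev. Lett. \textbf{96}, 050403 (2006).
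\bibitem{PSW} S. Popescu, A. J. Short and A. Winter, Nature Phys. \textbf{2}, 754 (2006).
\bibitem{GOZ} S. Garnerone, T. R. de Oliveira and P. Zanardi, Phys. Rev. A \textbf{81}, 032336 (2010), arXiv:0908.3877.
\bibitem{GOHZ} S. Garnerone, T. R. de Oliveira, S. Haas and P. Zanardi, Phys. Rev. A \textbf{82}, 052312 (2010), arXiv:1003.5253.
\bibitem{CGP} B. Collins, C. E. Gonz\'alez-Guill\'en and D. P\'erez-Garc\'ia, Commun. Math. Phys. \textbf{320}, 663 (2013), arXiv:1201.6324.
\bibitem{GJN} C. E. Gonz\'alez-Guill\'en, M. Junge and I. Nechita, arXiv:1811.08847.
\bibitem{LP} C. Lancien and D. P\'erez-Garc\'ia, Ann. Henri Poincar\'e \textbf{23}, 141 (2022), arXiv:1906.11682.
\bibitem{HBRE} J. Haferkamp, C. Bertoni, I. Roth and J. Eisert, PRX Quantum \textbf{2}, 040308 (2021), arXiv:2103.02634.
\bibitem{GK} M. Gu\c{t}\u{a} and J. Kiukas, Commun. Math. Phys. \textbf{335}, 1397 (2015), arXiv:1402.3535.
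\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, arXiv:2405.16026.
\bibitem{MdS} M. Magee and M. de la Salle, arXiv:2409.03626.
\bibitem{CGV} C.-F. Chen, J. Garza-Vargas and R. van Handel, arXiv:2412.00593.
\bibitem{Schon} C. Sch\"on, K. Hammerer, M. M. Wolf, J. I. Cirac and E. Solano, Phys. Rev. A \textbf{75}, 032311 (2007).
\bibitem{FNW} M. Fannes, B. Nachtergaele and R. F. Werner, Commun. Math. Phys. \textbf{144}, 443 (1992).
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019).
\bibitem{ASW} G. Aubrun, S. Szarek and E. Werner, Commun. Math. Phys. \textbf{305}, 85 (2011).
\bibitem{CR} D. G. Chapman and H. Robbins, Ann. Math. Statist. \textbf{22}, 581 (1951).
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, Ann. of Math. \textbf{162}, 711 (2005).
\bibitem{CM} B. Collins and C. Male, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{47}, 147 (2014), arXiv:1105.4345.
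\bibitem{CS} B. Collins and P. \'Sniady, Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{Sa} L. S\'a, P. Ribeiro, T. Can and T. Prosen, Phys. Rev. B \textbf{102}, 134310 (2020), arXiv:2007.04326.
\bibitem{Wachter} K. W. Wachter, Ann. Statist. \textbf{8}, 937 (1980).
\bibitem{Collins} B. Collins, Probab. Theory Relat. Fields \textbf{133}, 315 (2005).
\bibitem{Has} M. B. Hastings, Phys. Rev. A \textbf{76}, 032315 (2007), arXiv:0706.0556.
\end{thebibliography}

\end{document}
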